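# Near-oracle detection of non-concavity in scale-space for log-densities with few inflection points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a scale-space map for the curvature of a univariate log-density. Its error probability is at most $\alpha$ for every density and sample size $n$, simultaneously over all windows. If the log-density consists of $k$ concave or convex pieces, then with probability at least $1-\alpha$ the map marks every window whose squared Hellinger distance from log-concavity exceeds $Ck\log(n/\alpha)/n$. No valid test, even one designed for the true density, has nontrivial power at distance $o(1/n)$, and the order $k\log n/n$ is minimax for $2\le k\le n^{1/3}$. We deduce the exact detection boundaries for sparse normal and Laplace shift mixtures when the null density is only known to be log-concave.

*Keywords:* Exploratory data analysis; Hellinger distance; Local likelihood; Log-concavity; Scale-space; Sparse mixtures

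## 1. Introduction

A density estimate is often drawn to learn whether a sample contains more than one population. SiZer (Chaudhuri and Marron, 1999, 2000) approaches this by testing the slope of the smoothed density $f_h$ across locations and bandwidths. Huh and Park (2015) carried the method over to the log-density through the local likelihood of Loader (1996), and studied its weak convergence.

Their work raises two questions. The first is what the logarithm adds, since the slopes of $f_h$ and $\log f_h$ have the same sign. The second is what such a map misses, since an insignificant pixel does not say whether a better test would have found something.

The feature that does change on the log scale is curvature. Walther (2002) observed that mixing can destroy log-concavity before it creates a mode, and proposed a multiscale test. Other tests calibrated by resampling are due to Cule et al. (2010), Hazelton (2011) and Chen and Samworth (2013). Dunn et al. (2025) gave a consistent test with finite-sample level, and Gangrade et al. (2023) bounded the power of a sequential version in terms of Hellinger distance. The last two power analyses rest on estimating the density. The minimax squared Hellinger risk for that task is of order $n^{-4/5}$ even for univariate log-concave densities (Kim and Samworth, 2016).

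Related work includes discrete log-concavity testing (Acharya et al., 2015) and simultaneous multiscale inference (Dümbgen and Spokoiny, 2001; Dümbgen and Walther, 2008). In location estimation, Compton and Valiant (2025) and Wang and Gao (2026) showed that one procedure can approach Le Cam's two-point bound at each symmetric log-concave density. We know of no earlier result of this kind for testing log-concavity.

This study answers both questions with a new map. Suppose that a univariate log-density consists of $k$ concave or convex pieces, which may be unbounded or discontinuous.

- The map detects a squared Hellinger distance from log-concavity of order $k\log n/n$, without knowledge of $k$.
- A test that knows the density in advance needs a distance of order at least $1/n$. For bounded $k$, exploring all windows therefore costs only a logarithmic factor.
- The order $k\log n/n$ cannot be improved uniformly when $2\le k\le n^{1/3}$.

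The upper bound comes from an oracle inequality that holds for every density. Its core is an alternation theorem: up to a factor of order $k$, the distance from log-concavity is witnessed by one line and three unimodal kernels.

The gain from the logarithm appears in the sparse mixture problem of Ingster (1997) and Donoho and Jin (2004), where a fraction $n^{-\beta}$ of the sample is shifted. Knowing only that the null density is log-concave, the map attains the known-null detection boundary for normal mixtures with $\beta\ge3/4$ and Laplace mixtures with $\beta>1/2$. Near these boundaries the density is still unimodal. Arias-Castro and Wang (2017) treat an unknown null under a different assumption, symmetry about a known point.

Section 2 defines the map and gives examples. Section 3 proves the results, including an extension to a hidden direction in $\mathbb R^d$. The Appendix bounds the critical value.

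## 2. SiZer for the curvature of a log-density

Section 2.1 describes the procedure, and Section 2.2 introduces three families of mixtures to which the theory applies.

### 2.1. Proposed SiZer

Let $X_1,\dots,X_n$, $n\ge2$, be independent with density $f$ on $\mathbb R$, and put $g=\log f$. We assume neither smoothness nor positivity.

A *kernel* is a function $w:\mathbb R\to[0,1]$ such that $\{w>t\}$ is a bounded interval, possibly empty, for each $t\ge0$. Its location, bandwidth, height and shape are all free. For a line $\ell(u)=c+\theta u$, the first local likelihood equation in Huh and Park (2015) sets the residual $\sum_i w(X_i)-n\int we^{\ell}$ to zero. We examine the sign of this residual, with a margin for its variance:

$$
S^+(w,\ell)=\sum_{i=1}^n w(X_i)-n\int(w+w^2)e^{\ell},\qquad
S^-(w,\ell)=n\int(w-w^2)e^{\ell}-\sum_{i=1}^n w(X_i).
$$

A *window* is an open interval $W$, bounded or not. Kernels $w_1,w_2,w_3$ form a *triple in $W$* if the sets $\{w_j>0\}$ are nonempty, disjoint, ordered from left to right, and contained in a compact subinterval of $W$.

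A concave function cannot lie above a line, then below it, and then above it again. We therefore color $W$ black if, for some line $\ell$ and some triple in $W$,

$$
\min\{S^+(w_1,\ell),\,S^-(w_2,\ell),\,S^+(w_3,\ell)\}>q_\alpha, \tag{2.1}
$$

and gray otherwise. The pixel $(x,h)$ receives the color of $(x-h,x+h)$. Let $\hat N$ be one plus the largest number of disjoint black windows. With horizontal lines only, (2.1) becomes a test of unimodality in the spirit of Müller and Sawitzki (1991).

To define $q_\alpha$, take the supremum over all kernels

$$
T_n=\sup_w\Big\{\Big|\sum_{i=1}^n w(X_i)-n\int wf\Big|-n\int w^2f\Big\}. \tag{2.2}
$$

Let $q_\alpha\ge0$ be the $(1-\alpha)$-quantile of $T_n$ under the uniform density on $(0,1)$. If $F^{-1}$ is the quantile function of $f$, then $w\circ F^{-1}$ is a kernel on $(0,1)$. Hence $\Pr(T_n\le q_\alpha)\ge1-\alpha$ for every $f$. The Appendix shows that

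$$
q_\alpha\le10\log\{2(n+1)^3/\alpha\}. \tag{2.3}
$$

For nonnegative integrable functions on an interval $I$, write

$$
H_I^2(f,p)=\int_I(\sqrt f-\sqrt p)^2 .
$$

We say that $p\in\mathcal L_k$ on $I$ if $I$ splits into at most $k$ intervals, on the interior of each of which $p$ is log-concave. Zero values are allowed, and $p$ need not integrate to one. The larger class $\mathcal S_k$ also allows pieces on which $p$ is positive and log-convex. For a class $\mathcal C$, put

$$
D(I,\mathcal C)=\inf_{p\in\mathcal C}H_I^2(f,p),\qquad D(I)=D(I,\mathcal L_1).
$$

Thus $D(I)$ is the squared distance of $f$ from log-concavity on $I$.

### 2.2. Examples

(i) *Normal mixtures.* Every mixture of $M$ normal densities, with arbitrary weights, means and variances, belongs to $\mathcal S_{3M(M+1)}$.

Indeed, $ff''-f'^2$ is a sum of $M(M+1)/2$ terms, each a quadratic times a normal density. By finite differences, it is a pointwise limit of linear combinations of $N=3M(M+1)/2$ normal densities, whose variances can be taken distinct. A nonzero combination of this kind has at most $2(N-1)$ zeros (Kalai et al., 2010). So $g''$ has at most $2(N-1)$ sign changes.

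The other two examples are sparse mixtures

$$
f(u)=(1-\varepsilon)f_0(u)+\varepsilon f_0(u-\mu),\qquad \varepsilon=n^{-\beta},\quad 0<\beta<1.
$$

The shift $\mu$ depends on a constant $r>0$. Write $\pi(u)=\varepsilon f_0(u-\mu)/f(u)$.

(ii) *Sparse normal mixture.* Let $f_0$ be the standard normal density $\phi$, and let $\mu=\sqrt{2r\log n}$. With $u_0=\mu/2+\mu^{-1}\log\{(1-\varepsilon)/\varepsilon\}$,

$$
\pi/(1-\pi)=e^{\mu(u-u_0)},\qquad g''=-1+\mu^2\pi(1-\pi). \tag{2.4}
$$

(iii) *Sparse Laplace mixture.* Let $f_0(u)=e^{-|u|}/2$ and $\mu=r\log n$. Then $g$ is linear on each side of $(0,\mu)$. On $(0,\mu)$, with $u_0=[\mu+\log\{(1-\varepsilon)/\varepsilon\}]/2$,

$$
\pi/(1-\pi)=e^{2(u-u_0)},\qquad g'=2\pi-1,\qquad g''=4\pi(1-\pi). \tag{2.5}
$$

In both sparse examples, $f\in\mathcal S_3$ and $u_0/\mu\to(r+\beta)/(2r)$. The table gives the value of $r$ above which detection is possible and below which it is not. The first row, for $\beta>1/2$, is due to Ingster (1997) and Donoho and Jin (2004). The other rows are proved in Theorem 4.

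| Null density | Normal mixture | Laplace mixture |
|---|---|---|
| Known | $\beta-\frac12$ if $\beta\le\frac34$, and $(1-\sqrt{1-\beta})^2$ if $\beta\ge\frac34$ | $2\beta-1$ |
| Unknown, log-concave | $(1-\sqrt{1-\beta})^2$ | $(2\beta-1)_+$ |
| Unknown, unimodal | $\beta$ | $\beta$ |

## 3. Theoretical results

We first analyze a population version of (2.1). Define

$$
s^+(w,\ell)=\int\{(w-w^2)f-(w+w^2)e^\ell\},\qquad
s^-(w,\ell)=\int\{(w-w^2)e^\ell-(w+w^2)f\},
$$

$$
\Delta(W)=\sup\,\min\{s^+(w_1,\ell),\,s^-(w_2,\ell),\,s^+(w_3,\ell)\},
$$

where the supremum is over all lines and all triples in $W$. The quantity $\Delta(W)$ is finite, nonnegative and increasing in $W$. We make no attempt to optimize numerical constants.

Three lemmas precede the theorems. The first supplies the kernels. Its bounded transform of a likelihood ratio is borrowed from robust testing (Baraud and Birgé, 2018).

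**Lemma 1.** *Let $p>0$ be integrable on a bounded interval $I$, and let $\ell$ be a line with $\pm(\log p-\ell)\ge0$ on $I$. Put $w=\frac14\tanh(|\log p-\ell|/4)\,1_I$. Then, with the same choice of sign,*

$$
s^\pm(w,\ell)\ge\tfrac18H_I^2(p,e^\ell)-H_I^2(f,p).
$$

*Moreover, $w$ is a kernel if $|\log p-\ell|$ is concave or monotone on $I$.*

**Proof.** The last statement is clear. At a point of $I$, put $a=\sqrt f$, $b=\sqrt p$ and $c=e^{\ell/2}$, so that $w=|b-c|/\{4(b+c)\}\le1/4$. Minimizing over $a$ shows that

$$
ta^2+(a-b)^2\ge tb^2/(1+t),\qquad t>-1 .
$$

For the upper sign take $t=w-w^2$, for which $t/(1+t)\ge w-2w^2$. The integrand of $s^+$ plus $(a-b)^2$ is then at least $w(b^2-c^2)-w^2(2b^2+c^2)$.

For the lower sign take $t=-w-w^2$, for which $t/(1+t)\ge-w-4w^2$. The corresponding bound is $w(c^2-b^2)-w^2(c^2+4b^2)$, and here $b\le c$.

Both bounds are at least $w|b^2-c^2|-2w^2(b+c)^2=(b-c)^2/8$. Integrate over $I$. ∎

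The next lemma is the main step. It joins log-concave pieces into a single log-concave function, at a cost proportional to their number.

**Lemma 2.** *If $p\in\mathcal L_k$ on a window $W$, then $D(W)\le45\{H_W^2(f,p)+k\Delta(W)\}$.*

**Proof.** Extension by zero preserves log-concavity, so $D(W)\le D(J)+\int_{W\setminus J}f$ for every compact interval $J\subset W$. It therefore suffices to bound $D(J)$. Let $J_1,J_2,\dots$ be the at most $k$ pieces of $J$, from left to right.

By approximation in $H_J$, we may assume that $\psi=\log p$ is concave and Lipschitz on each piece. Indeed, a concave $\psi\not\equiv-\infty$ on a bounded interval is almost everywhere the decreasing limit of the concave Lipschitz functions $\sup_v\{\psi(v)-L|u-v|\}$ as $L\to\infty$. The zero function is a limit of positive constants.

Fix $\delta>\Delta(W)$ and put

$$
\tau_i=8\{\delta+H_{J_i}^2(f,p)\},\qquad E_i(\ell)=\int_{J_i}(\sqrt p-e^{\ell/2})_+^2 .
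$$

We shall construct a log-concave $p^*$ with

$$
H_J^2(p,p^*)\le4\sum_i\tau_i\le32\{k\delta+H_J^2(f,p)\}. \tag{3.1}
$$

Since $(1+\sqrt{32})^2<45$, the lemma then follows from the triangle inequality on letting $\delta\downarrow\Delta(W)$.

Call $J_i$ *heavy* if $\int_{J_i}p>\tau_i$. If at most one piece is heavy, keep $p$ on that piece and set $p^*=0$ elsewhere. This gives (3.1), so assume that at least two pieces are heavy.

We use the following fact twice.

> (∗) If $\ell\ne\ell'$ and $E_i(\ell)=E_i(\ell')=\tau_i$, then some interior point of $J_i$ satisfies $\psi>\ell$ and $\ell<\ell'$.

Otherwise $\ell'<\ell$ almost everywhere on $\{\psi>\ell\}\cap J_i$, which would give $E_i(\ell')>E_i(\ell)$. By symmetry, (∗) also shows that the two lines cross in the interior of $J_i$.

*Step 1: choice of lines.* For a heavy piece $J_i$ and a slope $\theta$, there is a unique intercept $c_i(\theta)$ for which the line $\theta u+c_i(\theta)$ has $E_i=\tau_i$. This is because, as the intercept increases, $E_i$ decreases continuously from $\int_{J_i}p$ to zero, and strictly while it is positive. By (∗),

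$$
c_i(\theta)-c_i(\theta')=-(\theta-\theta')z
$$

for some $z$ in the interior of $J_i$. Hence $c_i$ is continuous, and $c_i-c_j$ is strictly increasing for heavy pieces with $i<j$.

As $\theta\to\infty$, the value of $\theta u+c_i(\theta)$ at the right end of $J_i$ tends to infinity. Otherwise $E_i$ would tend to $\int_{J_i}p>\tau_i$ along a subsequence. The line thus eventually lies above $\psi$ on $J_j$, which gives $c_i>c_j$. Similarly, $c_i<c_j$ for all sufficiently negative $\theta$.

Consequently, as $\theta$ decreases, the index maximizing $c_i(\theta)$ runs through a sequence $i_0<\dots<i_m$, from the first heavy piece to the last. It changes at slopes $\theta_1>\dots>\theta_m$. The lines $\ell_s(u)=\theta_su+\max_ic_i(\theta_s)$ satisfy

$$
E_i(\ell_s)\le\tau_i\ \text{ for all }i,\quad\text{with equality for }i=i_{s-1},\,i_s. \tag{3.2}
$$

*Step 2: construction of $p^*$.* Let $A_s$ and $B_s$ be the sets where $\psi>\ell_s$ in the interiors of $J_{i_{s-1}}$ and $J_{i_s}$, respectively. They are nonempty open intervals.

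For $s<m$, fact (∗) shows that $\ell_s$ and $\ell_{s+1}$ cross at a point $z_s\in J_{i_s}$. It also provides $b_s\in B_s$ and $a_{s+1}\in A_{s+1}$ with $b_s<z_s<a_{s+1}$. Choose any $a_1\in A_1$ and $b_m\in B_m$. Let $b_0$ be the left end of $J_{i_0}$ and $a_{m+1}$ the right end of $J_{i_m}$.

The concave function $\lambda=\min_s\ell_s$ equals $\ell_s$ between $z_{s-1}$ and $z_s$, where $z_0=-\infty$ and $z_m=\infty$. On $(b_0,a_{m+1})$ define

$$
\psi^*=\begin{cases}\min(\psi,\lambda)&\text{on }[b_s,a_{s+1}],\quad 0\le s\le m,\\ \ell_s&\text{on the gap }(a_s,b_s),\quad 1\le s\le m,\end{cases}
$$

and put $\psi^*=-\infty$ elsewhere. This function is concave inside each of the listed intervals. For $1\le s\le m$, it equals $\ell_s$ in neighborhoods of $a_s$ and $b_s$, because $\psi>\ell_s=\lambda$ there. Hence $p^*=e^{\psi^*}$ is log-concave.

*Step 3: the error.* First consider the set where $p>p^*$. Pieces outside $[b_0,a_{m+1}]$ are not heavy. On any other piece, $\psi^*=\lambda$ on this set, and $\lambda$ involves at most two of the lines. By (3.2), the set contributes at most $2\tau_i$ to $H^2_{J_i}(p,p^*)$.

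The set where $p<p^*$ lies in the gaps. On $J_i\cap(a_s,b_s)$ the function $\ell_s-\psi$ is convex. The set where it is positive therefore splits into at most two intervals on which it is monotone. One interval suffices when $i\in\{i_{s-1},i_s\}$, because $\ell_s-\psi$ is negative at $a_s$ and $b_s$. The pieces $J_{i_s}$ meet at most two gaps, and the others meet at most one. So each piece contains at most two such intervals in all.

Any such interval $I\subset J_i$ lies between $A_s$ and $B_s$. Lemma 1, applied with $\ell_s$ on $A_s$, $I$ and $B_s$, gives a triple in $W$. By the equalities in (3.2), both outer kernels have $s^+\ge\delta>\Delta(W)$. The middle kernel must therefore have $s^-\le\Delta(W)$. Lemma 1 now yields $H_I^2(p,e^{\ell_s})\le\tau_i$. Thus the set where $p<p^*$ also contributes at most $2\tau_i$ on $J_i$, which proves (3.1). ∎

**Lemma 3.** *If $p$ is positive, integrable and log-convex on a window $W$, then $D(W)\le35\{H_W^2(f,p)+\Delta(W)\}$.*

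**Proof.** As before, it suffices to bound $D(J)$ for $J=[t_0,t_3]\subset W$. After mollification, $\psi=\log p$ is convex and continuously differentiable on $J$.

For $t_0\le t_1\le t_2\le t_3$, let $\ell$ be the line that agrees with $\psi$ at $t_1$ and $t_2$, or the tangent if $t_1=t_2$. Put $I_j=(t_{j-1},t_j)$ and $G_j=H_{I_j}^2(p,e^\ell)$. Each $G_j$ is continuous on the simplex of lengths $(|I_1|,|I_2|,|I_3|)$, and vanishes when $|I_j|=0$. If all three vanish at some point, then $p$ is log-linear on $J$ and the claim is immediate.

Otherwise, each point of the simplex belongs to one of the closed sets $\{G_j=\max_iG_i\}$ for an index $j$ with $|I_j|>0$. By the lemma of Knaster et al. (1929), closed sets with this covering property have a common point. At that point $G_1=G_2=G_3=G>0$.

Now $\psi-\ell$ is nonnegative and monotone on $I_1$ and on $I_3$, while $\ell-\psi$ is nonnegative and concave on $I_2$. Lemma 1 gives $\Delta(W)\ge G/8-H_J^2(f,p)$. Hence

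$$
H_J^2(p,e^\ell)=3G\le24\{\Delta(W)+H_J^2(f,p)\}.
$$

The triangle inequality and $(1+\sqrt{24})^2<35$ complete the proof. ∎

We can now state the alternation theorem. Throughout, $C_0=1620$.

**Theorem 1.** *For every density $f$ on $\mathbb R$, every window $W$ and every $k\ge1$,*

$$
2\Delta(W)\le D(W)\le C_0\{D(W,\mathcal S_k)+k\Delta(W)\}.
$$

**Proof.** Let $p\in\mathcal S_k$. Applying Lemma 3 on each log-convex piece gives

$$
D(W,\mathcal L_k)\le35\{H_W^2(f,p)+k\Delta(W)\}.
$$

Lemma 2 then gives the upper bound, with $C_0=45\cdot36$.

For the lower bound, take a log-concave $p$, a line $\ell$ and a triple. The set $\{p>e^\ell\}$ is an interval. So it misses $\{w_1>0\}$, or misses $\{w_3>0\}$, or contains $\{w_2>0\}$. For $w,x,y\ge0$ with $x+y>0$,

$$
w(x-y)-w^2(x+y)\le\frac{(x-y)_+^2}{4(x+y)}\le\tfrac12(\sqrt x-\sqrt y)_+^2 .
$$

In each of the three cases, the corresponding $s^\pm$ is therefore at most $H_W^2(f,p)/2$. ∎

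The main statistical result gives a guarantee for both colors.

**Theorem 2.** *Let $f$ be any density on $\mathbb R$. On the event $\{T_n\le q_\alpha\}$, which has probability at least $1-\alpha$, the following statements hold simultaneously.*

(i) *There is no black window on which $f$ is log-concave. If $f\in\mathcal L_j$, then $\hat N\le j$.*

(ii) *Every gray window satisfies*

$$
D(W)\le C_0\inf_{k\ge1}\Big\{D(W,\mathcal S_k)+\frac{2kq_\alpha}{n}\Big\}.
$$

*In particular, if $f\in\mathcal S_k$ on $W$ and $D(W)>2C_0kq_\alpha/n$, then $W$ is black.*

(iii) *The count $\hat N$ satisfies*

$$
D(\mathbb R,\mathcal L_{\hat N})\le C_0\inf_{k\ge1}\Big\{D(\mathbb R,\mathcal S_k)+\frac{2(k+\hat N)q_\alpha}{n}\Big\}.
$$

**Proof.** On this event, all kernels and lines satisfy

$$
S^+\le q_\alpha+n\int(w+w^2)(f-e^\ell),\qquad S^-\le q_\alpha+n\int(w-w^2)(e^\ell-f).
$$

So (2.1) forces $g-\ell$ to take the signs $+,-,+$ at three ordered points of $W$, which excludes concavity. If $f\in\mathcal L_j$, every black window must contain one of the $j-1$ cut points. This proves (i).

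On the same event, $S^\pm\ge ns^\pm-q_\alpha$. Thus a gray window has $\Delta(W)\le2q_\alpha/n$, and Theorem 1 gives (ii).

For (iii), associate with each triple satisfying (2.1) the smallest compact interval outside which its kernels vanish. Each such interval contains an observation, so $\hat N$ is finite. At most $\hat N-1$ of the intervals are pairwise disjoint. Hence some $\hat N-1$ points meet all of them. For a finite family this follows by repeatedly choosing the smallest right endpoint among the intervals not yet met. The general case follows by compactness of $[-\infty,\infty]^{\hat N-1}$.

These points cut $\mathbb R$ into at most $\hat N$ gray windows. Any $p\in\mathcal S_k$ has at most $k+\hat N$ pieces in total on these windows. Apply Theorem 1 on each window and add. ∎

Thus $\hat N$ is a lower confidence bound for the number of log-concave pieces. If $f\in\mathcal S_k$, then on the same event it exceeds every $j$ for which $D(\mathbb R,\mathcal L_j)>2C_0(k+j)q_\alpha/n$. The next theorem shows how little room there is for improvement.

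**Theorem 3.** (i) *Fix $f$, $W$ and $j$. Suppose that a test has level $\alpha$ over all densities that belong to $\mathcal L_j$ on $W$. Its power at $f$ is at most $\alpha+\{nD(W,\mathcal L_j)\}^{1/2}$, even if the test is designed with knowledge of $f$.*

(ii) *Let $2\le k\le n^{1/3}$, with $n$ sufficiently large. For every level $\alpha$ test of log-concavity, there is a density $f\in\mathcal L_k$ with $D(\mathbb R)\ge k\log n/(200n)$ at which the power is at most $\alpha+o(1)$. The $o(1)$ term is uniform in $k$ and in the test.*

**Proof.** (i) Take $p\in\mathcal L_j$ on $W$ and extend it by $f$ outside $W$. If the result has integral zero, then $H_W^2(f,p)=1$ and the bound for this $p$ is trivial. Otherwise normalize it to a null density $\tilde p$. The affinity $A=\int(f\tilde p)^{1/2}$ satisfies

$$
1-A^2=\min_c\int(\sqrt f-c\sqrt{\tilde p})^2\le H_W^2(f,p).
$$

The total variation distance between the two laws of the sample is at most $(1-A^{2n})^{1/2}\le\{n(1-A^2)\}^{1/2}$. Take the infimum over $p$.

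(ii) Put $m=k-1$, $M=\lceil4n/(m\log n)\rceil$ and $b=1/(3mM)$. For large $n$,

$$
\frac{\log n}{24n}\le b\le\frac{\log n}{12n}.
$$

Divide $[1/3,2/3]$ into $m$ blocks, each made of $M$ cells of length $b$. Independently remove one uniformly chosen cell from each block. Let $f\in\mathcal L_k$ be uniform on what remains of $[0,1]$.

For log-concave $p$, the interval $\{p>1/4\}$ either contains the middle third or misses an outer third. Hence

$$
D(\mathbb R)\ge\min(mb/4,\,1/12)=mb/4\ge k\log n/(200n).
$$

Let $\tilde f$ be an independent copy of $f$. The number $V$ of common removed cells is binomial $(m,1/M)$, and

$$
\int f\tilde f=\frac{1-2mb+Vb}{(1-mb)^2}\le1+3Vb.
$$

Under the uniform density on $[0,1]$, the averaged likelihood ratio has mean one and second moment

$$
E\Big(\int f\tilde f\Big)^n\le Ee^{3nbV}\le\exp(me^{3nb}/M)\le\exp(n^{-1/12}\log n)\to1 .
$$

The average power is therefore at most $\alpha+o(1)$. ∎

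A window that is black at level $1/n$ is also black at any larger level. So (2.3) and Theorems 2 and 3 show that, for fixed $\alpha$ and $2\le k\le n^{1/3}$, the minimax squared separation over $\mathcal S_k$ has exact order $k\log n/n$. By Example (i), the map is also within a factor $O(M^2\log n)$ of the oracle bound at every mixture of $M$ normal densities.

We now return to the sparse mixtures. Write $f_h$ for the convolution of $f$ with the $N(0,h^2)$ density.

**Theorem 4.** *Fix $\alpha,\beta\in(0,1)$ and $r>0$, and let $n\to\infty$. Put $\rho(\beta)=(1-\sqrt{1-\beta})^2$ for the sparse normal mixture and $\rho(\beta)=(2\beta-1)_+$ for the sparse Laplace mixture.*

(i) *If $r>\rho(\beta)$, then $\mathbb R$ is black with probability tending to one. If $r<\rho(\beta)$, every level $\alpha$ test of log-concavity has power at most $\alpha+o(1)$.*

(ii) *If $r>\beta$, then (2.1) holds for a horizontal line with probability tending to one. If $r<\beta$, then $f$ is unimodal for large $n$.*

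(iii) *In the normal case with $r<\beta$, fix $m\ge1$. For large $n$, the derivatives $f^{(m)}$ and $f_h^{(m)}$, for all $h>0$, have exactly $m$ sign changes, as they do for a normal density.*

**Proof.** Below, $c$ denotes a positive constant that may change. By (2.3), $T_n=O(\log n)$ with probability tending to one. Since $f\in\mathcal S_3$, detection follows whenever $nD(\mathbb R)/\log n\to\infty$.

*The case $r>\beta$.* Here $u_0\to\infty$ and $\mu-u_0\to\infty$. On $[u_0,u_0+1]$ we have $f\le2\varepsilon f_0(\cdot-\mu)=o(\varepsilon)$, while $f\ge\varepsilon/6$ on $[0,1]$ and $[\mu,\mu+1]$. Take $e^\ell=\varepsilon/24$, and let the kernels be $1/4$ times the indicators of these three intervals. All three population scores are at least $c\varepsilon$. Since $n\varepsilon/\log n\to\infty$, (2.1) holds with probability tending to one.

*The case $\rho(\beta)<r\le\beta$.* Suppose that $g''\ge a$ on an interval $I$ of length $L$, where $0<aL^2\le1$. We claim that

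$$
D(\mathbb R)\ge c\,a^2L^5\inf_If. \tag{3.3}
$$

For log-concave $p$, put $v=g-\log p$. For each $u$ in the first third of $I$, either $v$ is infinite at one of $u$, $u+L/3$, $u+2L/3$, or its second difference at these points is at least $aL^2/9$. So $|v|\ge aL^2/36$ on a subset of $I$ of length at least $L/3$. The identity $(\sqrt f-\sqrt p)^2=f(1-e^{-v/2})^2$ gives (3.3).

In the normal case put $\gamma=(r+\beta)^2/(4r)$, so that $\phi(u_0)=n^{-\gamma+o(1)}$. For $r\le\beta$, the sign of $1-\gamma$ is that of $r-\rho(\beta)$. On $[u_0-1/\mu,u_0]$, for large $n$, we have $f\ge\phi(u_0)/2$ and, by (2.4), $g''\ge\mu^2/6$. Hence $D(\mathbb R)\ge n^{-\gamma+o(1)}$ with $\gamma<1$.

In the Laplace case, (2.5) gives $g''\ge cn^{r-\beta}$ on $(\mu-1,\mu)$, where also $f\ge n^{-r}/4$. Hence $D(\mathbb R)\ge cn^{r-2\beta}$ with $r-2\beta>-1$.

*The case $r<\rho(\beta)$.* By Theorem 3(i), it suffices to show that $nD(\mathbb R)\to0$. Note that $\rho(\beta)<\beta$.

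In the normal case, (2.4) shows that $g$ is concave to the left of $u_1=u_0-2\mu^{-1}\log\mu$. Also $u_1>\mu$ for large $n$. Truncating $f$ at $u_1$ gives

$$
D(\mathbb R)\le\int_{u_1}^\infty f\le e^{-u_1^2/2}+\varepsilon e^{-(u_1-\mu)^2/2}=n^{-\gamma+o(1)},
$$

because $\beta+(\beta-r)^2/(4r)=\gamma$. Here $\gamma>1$. In the Laplace case,

$$
D(\mathbb R)\le\int(f-f_0)^2/f_0\le\varepsilon^2e^\mu=n^{r-2\beta}=o(1/n).
$$

*The shape of $f$ when $r<\beta$.* In the Laplace case, $u_0>\mu$ for large $n$. Then $g'<0$ on $(0,\mu)$, so $f$ is unimodal.

In the normal case, let $P_m$ be the monic Hermite polynomial of degree $m$. Then

$$
(-1)^mf^{(m)}(u)=(1-\varepsilon)\phi(u)\{P_m(u)+e^{\mu(u-u_0)}P_m(u-\mu)\}.
$$

Choose $R$ so that the $m$ simple roots of $P_m$ lie in $(-R,R)$. For $u>\mu+R$, both terms in braces are positive. For $u\le\mu+R$, we have $e^{\mu(u-u_0)}\le n^{r-\beta+o(1)}$. The second term and its derivative are then $o(1)(1+|u|)^m$, uniformly in $u$.

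Hence, for large $n$, $f^{(m)}$ has exactly $m$ zeros, all simple. The case $m=1$ gives unimodality. Gaussian convolution does not increase the number of sign changes (Karlin, 1968), and Rolle's theorem gives at least $m$ sign changes for $f_h^{(m)}$. ∎

For the normal mixture with $\rho(\beta)<r<\beta$, the sign pattern of any fixed derivative of the density is thus eventually that of a single normal population, at every scale. The curvature of the log-density nevertheless reveals the second population.

Finally, let the observations have a density $f$ on $\mathbb R^d$. Following the projection idea of Dunn et al. (2025), reject log-concavity if $\mathbb R$ is black for the sample $(v^TX_i)$ in some direction $v\neq0$. In place of $q_\alpha$, use

$$
q_{\alpha,d}=10\log\{2(n+1)^{2d+1}/\alpha\}.
$$

**Theorem 5.** *This test has level $\alpha$ over all log-concave densities on $\mathbb R^d$. Suppose that $AX_1=(Y,Z)$ for some unknown nonsingular matrix $A$, where the real variable $Y$ has a density in $\mathcal S_k$, and $Z$ is independent of $Y$ with a log-concave density. If*

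$$
\inf_{p\ \mathrm{log\text{-}concave}}\int_{\mathbb R^d}(\sqrt f-\sqrt p)^2>\frac{2C_0kq_{\alpha,d}}{n},
$$

*then the test rejects with probability at least $1-\alpha$.*

**Proof.** By (A.1), with probability at least $1-\alpha$, the statistic (2.2) is at most $q_{\alpha,d}$ in all directions. On this event the proof of Theorem 2 applies to every projection. Projections of a log-concave density are log-concave (Prékopa, 1973), which gives the level.

The displayed infimum is invariant under nonsingular linear maps. It is at most the corresponding distance for $Y$, as one sees by multiplying a log-concave approximation by the density of $Z$. Apply Theorem 2(ii) to $Y$. ∎

In particular, a squared distance of order $d\log n/n$ suffices for every mixture of two normal densities with a common unknown covariance matrix. We make no optimality claim for general multivariate alternatives.

## Appendix

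Let the observations have a density on $\mathbb R^d$, and let $T_{n,d}$ be the supremum of (2.2) over all one-dimensional projections. We prove that

$$
\Pr(T_{n,d}>t)\le2(n+1)^{2d+1}e^{-t/10}. \tag{A.1}
$$

The case $d=1$ gives (2.3). The first step is an offset symmetrization, as in Liang et al. (2015).

Write $w_i=w(v^TX_i)$, and let $w_i'$ denote the same quantity for an independent sample. Then $T_{n,d}=\max(T^+,T^-)$, where

$$
T^\pm=\sup_{v,w}\sum_i\{\pm(w_i-Ew_i)-Ew_i^2\}.
$$

Put $a_i=w_i\pm w_i^2/2$, and define $a_i'$ likewise. The $i$th summand is the conditional expectation, given the original sample, of

$$
\pm(a_i-a_i')-(w_i^2+w_i'^2)/2 .
$$

Introduce independent random signs $\xi_i$ by exchanging the two samples coordinatewise. Jensen's inequality, the Cauchy–Schwarz inequality and $0\le a_i\le3w_i/2$ give

$$
Ee^{T^\pm/10}\le E\exp\Big[\frac15\sup_{v,w}\sum_i\Big(\xi_ia_i-\frac29a_i^2\Big)\Big]. \tag{A.2}
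$$

Condition on the observations. The hyperplanes $\{v:v^T(X_i-X_j)=0\}$ determine at most $n^{2(d-1)}$ orderings of the projections, up to reversal. Ties are covered by a neighboring ordering. Since $a_i$ is a nondecreasing function of $w_i$, the sequence $(a_i)$ is unimodal in one of these orderings.

Fix an ordering and $j\in\{0,\dots,n\}$. Let $\Pi$ be the Euclidean projection onto the cone of sequences that are nondecreasing on the first $j$ indices and nonincreasing on the rest. The supremum of $\sum_i(\xi_ia_i-2a_i^2/9)$ over this cone is $9\|\Pi\xi\|^2/8$.

Let $\zeta$ be a standard normal vector with signs $\xi$, so that $E(\zeta\mid\xi)=\sqrt{2/\pi}\,\xi$. The function $\|\Pi\cdot\|^2$ is convex, and $9\pi/80<3/8$. Therefore

$$
E\exp(9\|\Pi\xi\|^2/40)\le E\exp(3\|\Pi\zeta\|^2/8).
$$

We use a classical fact from isotonic regression (Robertson et al., 1988, Chapter 2). The squared norm of the projection of a standard normal vector onto the monotone cone in $\mathbb R^j$ is a mixture of $\chi^2_L$ distributions, where $L$ is distributed as the number of cycles of a uniform random permutation of $j$ elements. Its moment generating function at $3/8$ is thus $E2^L=j+1$.

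The two blocks of $\zeta$ are independent, so the last expectation equals $(j+1)(n-j+1)$. Summing over $j$ and over the orderings bounds (A.2) by $(n+1)^{2d+1}$. Markov's inequality gives (A.1). ∎

## References

Acharya, J., Daskalakis, C., Kamath, G., 2015. Optimal testing for properties of distributions. In: Advances in Neural Information Processing Systems 28.

Arias-Castro, E., Wang, M., 2017. Distribution-free tests for sparse heterogeneous mixtures. TEST 26, 71–94.

Baraud, Y., Birgé, L., 2018. Rho-estimators revisited: General theory and applications. Ann. Statist. 46, 3767–3804.

Chaudhuri, P., Marron, J.S., 1999. SiZer for exploration of structures in curves. J. Amer. Statist. Assoc. 94, 807–823.

Chaudhuri, P., Marron, J.S., 2000. Scale space view of curve estimation. Ann. Statist. 28, 408–428.

Chen, Y., Samworth, R.J., 2013. Smoothed log-concave maximum likelihood estimation with applications. Statist. Sinica 23, 1373–1398.

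Compton, S., Valiant, G., 2025. Attainability of two-point testing rates for finite-sample location estimation. Preprint.

Cule, M., Samworth, R., Stewart, M., 2010. Maximum likelihood estimation of a multi-dimensional log-concave density. J. R. Stat. Soc. Ser. B 72, 545–607.

Donoho, D., Jin, J., 2004. Higher criticism for detecting sparse heterogeneous mixtures. Ann. Statist. 32, 962–994.

Dümbgen, L., Spokoiny, V.G., 2001. Multiscale testing of qualitative hypotheses. Ann. Statist. 29, 124–152.

Dümbgen, L., Walther, G., 2008. Multiscale inference about a density. Ann. Statist. 36, 1758–1785.

Dunn, R., Gangrade, A., Wasserman, L., Ramdas, A., 2025. Universal inference meets random projections: A scalable test for log-concavity. J. Comput. Graph. Statist. 34. arXiv:2111.09254.

Gangrade, A., Rinaldo, A., Ramdas, A., 2023. A sequential test for log-concavity. arXiv:2301.03542.

Hazelton, M.L., 2011. Assessing log-concavity of multivariate densities. Statist. Probab. Lett. 81, 121–125.

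Huh, J., Park, C., 2015. Theoretical investigation of an exploratory approach for log-density in scale-space. Statist. Probab. Lett. 107, 272–279.

Ingster, Y.I., 1997. Some problems of hypothesis testing leading to infinitely divisible distributions. Math. Methods Statist. 6, 47–69.

Kalai, A.T., Moitra, A., Valiant, G., 2010. Efficiently learning mixtures of two Gaussians. In: Proc. 42nd ACM Symposium on Theory of Computing, pp. 553–562.

Karlin, S., 1968. Total Positivity. Stanford University Press, Stanford.

Kim, A.K.H., Samworth, R.J., 2016. Global rates of convergence in log-concave density estimation. Ann. Statist. 44, 2756–2779.

Knaster, B., Kuratowski, C., Mazurkiewicz, S., 1929. Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. Fund. Math. 14, 132–137.

Liang, T., Rakhlin, A., Sridharan, K., 2015. Learning with square loss: Localization through offset Rademacher complexity. In: Proc. 28th Conference on Learning Theory, pp. 1260–1285.

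Loader, C.R., 1996. Local likelihood density estimation. Ann. Statist. 24, 1602–1618.

Müller, D.W., Sawitzki, G., 1991. Excess mass estimates and tests for multimodality. J. Amer. Statist. Assoc. 86, 738–746.

Prékopa, A., 1973. On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) 34, 335–343.

Robertson, T., Wright, F.T., Dykstra, R.L., 1988. Order Restricted Statistical Inference. Wiley, Chichester.

Walther, G., 2002. Detecting the presence of mixing with multiscale maximum likelihood. J. Amer. Statist. Assoc. 97, 508–513.

Wang, Q., Gao, C., 2026. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
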